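# The Capacity of Location-Private Federated Radio Map Construction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crowdsourced radio maps are built from measurements whose geometry reveals where each user is. Existing defenses shape the noise on uploaded gradients, but neither the best shaping nor the limit of all private protocols is known. This work determines both for linear Gaussian radio map models with any known population of measurement geometries, any number of measurements per user, and any signal-to-noise ratio (SNR). A log-determinant formula characterizes the information obtainable under $\varepsilon$-local differential privacy, up to a squared logarithmic factor in the number of users. Earlier characterizations for general geometries were loose by powers of the dimension. The converse covers all interactive protocols. It rests on a new inequality, also valid for nonlinear models: a private protocol learns about the environment only insofar as it learns about the measurements of a user who did not take part. A protocol with one bit per user attains the formula. For example, surveying $M$ cells along evenly spread private routes of $\ell$ cells takes about $M^2/(\ell\varepsilon^2)$ users, even with very precise measurements.

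## I. Introduction

A radio map predicts the gain of a link from the positions of its two ends. Keeping it current requires measurements from many users. Each measurement is useful only together with the place where it was taken, and that place is what the user wants to hide.

Tian, Chen, Chen and Kam [1] showed that federated learning does not hide it, because the uploaded gradient concentrates near the user. They proposed aligning the added noise with the geometry of the gradient. A later work [2] learns a noise allocation for a neural model. Both defenses are tested against particular attackers. Neither gives a guarantee against all attackers or a bound on what other protocols could achieve.

*How much can a crowd teach a server about the environment if no user's location may be inferred, and which alignment achieves this?* Local differential privacy (LDP) [3] makes the question precise, but existing theory leaves two gaps.

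The first concerns geometry. For linear regression with a general design distribution, Duchi and Ruan [4] settled the one-dimensional case. Chen, Li, Rakhlin and Simchi-Levi [5] treated all dimensions, with one bounded response per user, an unknown design distribution, and any quadratic loss. Their LDP characterization holds up to polynomial factors in the dimension. In a radio map the dimension $M$ is the number of cells, so those factors are the main quantity of interest.

The second concerns users who hold many accurate measurements. Lower bounds for interactive protocols [6]–[8] use Fisher information or likelihood ratios between neighboring parameters, and these diverge as the noise vanishes. The general bound of Kent, Berrett and Yu [9] survives this limit but ignores geometry. At constant accuracy it only requires order $M/\varepsilon^2$ users.

This paper addresses both gaps through the following contributions:

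- We prove an information inequality for all interactive private protocols and all measurement models (Theorem 1). It applies directly to the nonlinear obstacle model of [1].
- For every linear Gaussian model, we bound the information that any protocol can gather by a log-determinant formula (Theorem 2).
- We attain the formula with one bit per user (Theorem 3). With $O(NL^2)$ users, where $L$ is a logarithm, our protocol matches the error volume of every private protocol with $N$ users.
- We determine, up to logarithms, the number of users needed for a prescribed error on any system of routes, and for any geometry when the target is below the noise level (Theorem 4).

*Notation.* Logarithms are natural, $D(\cdot\|\cdot)$ is relative entropy, and $c,c_0$ denote positive universal constants. The norm $\|\cdot\|$ is Euclidean or spectral, and $\Pi_W$ is the orthogonal projection onto $W$. The symbols $\tilde O$ and $\tilde\Theta$ hide polylogarithmic factors in $M$, the number of users, the SNR and the inverse target accuracy. No lower bound on the number of users loses a logarithm.

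## II. System Model

### A. A Radio Map Model with Private Geometry

The environment is a random vector $h\in\mathbb R^M$. A *location* $u$, from a finite set, specifies where a user measures. It may be a position together with the base stations heard there, or a whole route.

User $i\in\{1,\dots,N\}$ holds a *record* $Z_i=(U_i,X_i)$, consisting of its location and all its measurements. Given $h$, the records are independent and identically distributed. Locations are independent of $h$ and follow a public population distribution $\nu$. We write $\mathbb E_U$ for the average over $U\sim\nu$.

Section III-A allows any law of the measurements given $(h,u)$. Elsewhere, a user at $u$ observes

$$X=A_uh+\xi,\qquad h\sim\mathcal N(0,I),\quad \xi\sim\mathcal N(0,I). \tag{1}$$

The known matrices $A_u$ are arbitrary and may have different numbers of rows. Other Gaussian priors and nonsingular noise covariances can be absorbed into them. Put

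$$a=\max_u\|A_u\|,\qquad L=\log\big(2NM(1+a)\big).$$

Model (1) includes direct sampling of a gain field along a route. It includes tomographic shadowing models [10], in which each row integrates a loss field along a link. It also describes the virtual obstacle model of [1] linearized around a previous map, with $A_u$ the normalized Jacobian of the user's link gains.

### B. Location-Private Federated Learning

A protocol runs for finitely many steps and may use public randomness. At each step, the transcript so far determines a speaker. The speaker draws a message from a kernel that depends on that transcript and on its own record. Users may speak many times. The full transcript $Y$ includes the public randomness. We write messages as discrete; for general messages, sums become integrals.

**Definition 1 (Location Privacy).** A protocol is $\varepsilon$-private if changing one user's record changes the probability of any set of transcripts by a factor of at most $e^\varepsilon$.

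This is user-level LDP with full interaction [11]. The odds that an attacker assigns to two locations of a user change by at most $e^\varepsilon$, even if the attacker knows $h$ and all other records. We assume $0<\varepsilon\le1$, although Theorems 1 and 2 hold for all $\varepsilon>0$.

The error matrix of an estimate $\hat h(Y)$ is $\Omega=\mathbb E[(h-\hat h)(h-\hat h)^T]$. Since the Gaussian law maximizes entropy for a given second moment, model (1) gives

$$\tfrac12\log\det\Omega^{-1}\le I(h;Y). \tag{2}$$

Thus mutual information limits how far the volume of the error ellipsoid can shrink. We call its supremum over private protocols the *capacity* of the crowd.

## III. Information Limits under Location Privacy

This section bounds the capacity from above. Throughout, let

$$n_\varepsilon=8e^{6\varepsilon}\varepsilon^2N.$$

### A. A Bystander Inequality

Let $X^u$ be the measurements of a *bystander* at location $u$. The bystander observes the same environment with fresh noise and takes no part in the protocol.

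**Theorem 1 (Bystander Inequality).** For every prior, measurement model and $\varepsilon$-private protocol, $I(h;Y)$ is finite and

$$I(h;Y)\le\sqrt{n_\varepsilon}\,\sum_u\nu_u\sqrt{I(X^u;Y)}. \tag{3}$$

*Proof.* See Appendix A. ∎

A bystander sees only part of the environment, so it typically shares only a small part of the server's information. Inequality (3) then bounds $I(h;Y)$ by a small multiple of its own square root. No control of the intermediate posteriors is needed.

**Corollary 1 (Nonlinear Obstacle Models).** Suppose that the entries of $h$ are independent and that measurements at $u$ depend only on the cells in a set $S_u$. Let $p=\max_m\Pr(m\in S_U)$. Then $I(h;Y)\le n_\varepsilon p$, at any noise level.

*Proof.* Let $I_m=I(h_m;Y\mid h_1,\dots,h_{m-1})$, so that $\sum_m I_m=I(h;Y)$. As in Shearer's lemma, independence gives

$$I(X^u;Y)\le I(h_{S_u};Y)\le\sum_{m\in S_u}I_m.$$

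By (3) and Jensen's inequality, $I(h;Y)\le\sqrt{n_\varepsilon p\,I(h;Y)}$. ∎

In the model of [1] with known path loss, $S_u$ consists of the cells of unknown height beneath the user's links. Learning a constant amount per cell therefore requires order $M/(p\varepsilon^2)$ users.

### B. A Log-Determinant Bound

For model (1) and a covariance $\Sigma\succ0$, define

$$P_u(\Sigma)=\Sigma^{1/2}A_u^T(I+A_u\Sigma A_u^T)^{-1}A_u\Sigma^{1/2}.$$

This matrix lies between $0$ and $I$. It describes the share of the uncertainty $\Sigma$ that a user at $u$ can resolve in each direction.

**Definition 2 (Capacity Formula).** Let

$$\Gamma(\Sigma)=\max_{K\succeq0,\ \operatorname{tr}K=1}\Big(\mathbb E_U\sqrt{\operatorname{tr}(P_U(\Sigma)K)}\Big)^2, \tag{4}$$

$$\mathcal C(n)=\inf_{0\prec\Sigma\preceq I}\Big\{\tfrac12\log\det\Sigma^{-1}+n\,\Gamma(\Sigma)\Big\}. \tag{5}$$

The next lemma replaces Shearer's lemma. It is a form of the Gaussian Brascamp–Lieb inequality [12], and our proof adapts Lehec's argument [13].

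**Lemma 1 (Directional Information).** Let $h$ be Gaussian with covariance $\Sigma$, and let $I(h;Y)<\infty$. Then there is a matrix $K\succeq0$ with $\operatorname{tr}K=I(h;Y)$ such that $I(X^u;Y)\le\operatorname{tr}(P_u(\Sigma)K)$ for all $u$.

*Proof.* See Appendix B. ∎

**Theorem 2 (Converse).** In model (1), every $\varepsilon$-private protocol satisfies $I(h;Y)\le\mathcal C(n_\varepsilon)$.

*Proof.* Fix $0\prec\Sigma\preceq I$. Let $\Xi=(\Sigma^{-1}-I)^{1/2}h+w$, where $w$ is independent standard Gaussian noise. Then $I(h;\Xi)=\frac12\log\det\Sigma^{-1}$, and given $\Xi$ the environment is Gaussian with covariance $\Sigma$.

For each value of $\Xi$, Theorem 1 and Lemma 1 show that the conditional information $I'$ satisfies $I'\le\sqrt{n_\varepsilon\Gamma(\Sigma)I'}$. Hence

$$I(h;Y\mid\Xi)\le n_\varepsilon\Gamma(\Sigma). \tag{6}$$

Add $I(h;\Xi)$ and minimize over $\Sigma$. ∎

By (6), no amount of interaction raises the average information per user above a constant times $\varepsilon^2\Gamma(\Sigma)$, a quantity determined by the initial uncertainty. This is why a greedy protocol can be nearly optimal.

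## IV. Attaining the Limit via Geometry-Aligned Reports

We first show that private one-bit reports can emulate a Kalman filter. We then align the reports with the maximizer in (4).

### A. Convergence under Local Privacy

Call matrices $C_u$, each with $M$ rows, *admissible at* $\Sigma$ if

$$\operatorname{tr}\big[C_u(I+A_u\Sigma A_u^T)C_u^T\big]\le1\quad\text{for all }u. \tag{7}$$

For a sufficiently large universal constant $c_0$, set

$$\tau=c_0\sqrt L,\qquad \kappa=\tanh(\varepsilon/2),\qquad \beta=\sqrt{\pi/2}\,\frac{\tau}{\kappa},\qquad \eta=\frac1{4\beta^2}.$$

Then $\eta\le1$, and $\eta$ is of order $\varepsilon^2/L$.

> **Algorithm 1: Geometry-Aligned One-Bit Filtering**
>
> Start with $\hat h_0=0$ and $\Sigma_0=I$. For $t=0,\dots,N-1$:
>
> 1. The server selects deterministic matrices $C_{t,u}$ admissible at $\Sigma_t$ and sets $H_t=\mathbb E_U[C_{t,U}A_U]$. It broadcasts $\hat h_t$ and a fresh $g_t\sim\mathcal N(0,I)$.
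> 2. A new user with record $(u,x)$ computes $v_t=C_{t,u}(x-A_u\hat h_t)$ and clips it to $\bar v_t=v_t\min(1,\tau/\|v_t\|)$.
> 3. The user sends a bit $y_t\in\{\pm1\}$ with mean $\kappa\tau^{-1}\|\bar v_t\|\operatorname{sign}\langle g_t,\bar v_t\rangle$.
> 4. The server forms $\tilde v_t=\beta y_tg_t$ and updates
> $$\Sigma_{t+1}^{-1}=\Sigma_t^{-1}+\eta H_t^TH_t,\qquad \hat h_{t+1}=\hat h_t+\eta\Sigma_{t+1}H_t^T\tilde v_t.$$
>
> Output $\hat h_N$.

Each user speaks once, and each bit value has probability between $(1-\kappa)/2$ and $(1+\kappa)/2$. These bounds have ratio $e^\varepsilon$, so the algorithm is $\varepsilon$-private. Step 3 is a public-coin form of the randomizer in [3]. Non-private Kalman filtering from signs appears in [14].

**Lemma 2 (Error Tracking).** The output of Algorithm 1 satisfies

$$\Omega\preceq\Big(1+\frac1{2NM}\Big)^2\Sigma_N.$$

*Proof.* See Appendix C. ∎

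### B. The Optimal Alignment

Let $K_t$ attain the maximum in $\Gamma(\Sigma_t)$. Choose

$$C_{t,u}=\frac{K_t^{1/2}\Sigma_t^{1/2}A_u^T(I+A_u\Sigma_tA_u^T)^{-1}}{\sqrt{\operatorname{tr}(P_u(\Sigma_t)K_t)}}, \tag{8}$$

with $C_{t,u}=0$ if the denominator vanishes. These matrices satisfy (7). Finding $K_t$ amounts to maximizing a concave function over a convex set. The whole schedule can be computed before any data are collected.

**Theorem 3 (Capacity under Location Privacy).** For every $\nu$, every family $(A_u)$ and every $N$, Algorithm 1 with the choice (8) achieves

$$\tfrac12\log\det\Omega^{-1}\ge\mathcal C\Big(\frac{c\,\varepsilon^2N}{L^2}\Big)-\frac1N. \tag{9}$$

Consequently,

$$\mathcal C\Big(\frac{c\,\varepsilon^2N}{L^2}\Big)-\frac1N\ \le\ \sup_{\varepsilon\text{-private protocols}}I(h;Y)\ \le\ \mathcal C\big(8e^{6\varepsilon}\varepsilon^2N\big).$$

*Proof.* See Appendix D. ∎

In particular, take any private protocol with $N$ users and error matrix $\Omega$. With some $N'=O(NL^2)$ users, Algorithm 1 reaches an error matrix $\Omega'$ with $\det\Omega'\le e^{2/N'}\det\Omega$.

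Formula (8) identifies what should be aligned. The vector $v_t$ is a preconditioned negative gradient of a weighted local least-squares loss:

- The inverse matrix discounts links of the same user that carry redundant information.
- The public matrix $K_t$ directs the reports toward directions that the population can resolve together.
- The denominator makes every informative location report at the same scale.

The second moment of $\tilde v_t$ equals $\beta^2I$ at every location.

## V. The Number of Users for a Prescribed Accuracy

We now prescribe an error matrix $T$ with $0\prec T\preceq I/8$. Let $B_u=A_uT^{1/2}$ and $b=\max_u\|B_u\|$. For a nonzero subspace $W$, define

$$d_u(W)=\sum_j\frac{s_j^2}{1+s_j^2},\qquad \Phi(W)=\frac{\dim W}{\mathbb E_U\sqrt{d_U(W)}},\qquad \Phi_*=\sup_W\Phi(W),$$

where the $s_j$ are the singular values of $B_u\Pi_W$. Thus $d_u(W)$ is a soft count of the directions in $W$ that one user measures to the target accuracy.

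**Theorem 4 (Required Crowd Size).**

(a) A private protocol with $\operatorname{tr}(\Pi_WT^{-1/2}\Omega T^{-1/2})\le\dim W$ has $N\ge c\,\Phi(W)^2/\varepsilon^2$. In particular, $\Omega\preceq T$ requires $N\ge c\,\Phi_*^2/\varepsilon^2$.

(b) With a suitable schedule, Algorithm 1 attains $\Omega\preceq T$ using $\tilde O\big((1+b^2)\Phi_*^2/\varepsilon^2\big)$ users.

(c) If all $B_u^TB_u$ are diagonal, then (b) holds without the factor $1+b^2$ and with the supremum restricted to coordinate subspaces.

*Proof.* See Appendix E. ∎

The bounds match for every geometry when $b\le1$, that is, when the target prediction error is at or below the measurement noise. For routes they match at every SNR.

### A. Users on Routes

**Corollary 2 (Arbitrary Routes).** Suppose that $A_u^TA_u=\operatorname{diag}(\mathrm{snr}_{u,1},\dots,\mathrm{snr}_{u,M})$, and let $0<\alpha^2\le1/8$. The least number of users that gives mean squared error at most $\alpha^2$ in every cell is

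$$\tilde\Theta\left(\frac1{\varepsilon^2}\max_{\emptyset\ne W\subseteq\{1,\dots,M\}}\left(\frac{|W|}{\mathbb E_U\sqrt{\sum_{m\in W}\min(1,\alpha^2\mathrm{snr}_{U,m})}}\right)^{2}\right).$$

*Proof.* Apply Theorem 4(a) and (c) with $T=\alpha^2I$, and use $\frac12\min(1,x)\le\frac{x}{1+x}\le\min(1,x)$. ∎

If a user measures every cell of its route $S_u$ to the target accuracy, the inner sum is $|S_U\cap W|$. Suppose also that all routes have $\ell$ cells and that all cells are visited equally often. Since $\sqrt{|S_U\cap W|}\ge|S_U\cap W|/\sqrt\ell$, the whole map attains the maximum, and

$$N=\tilde\Theta\Big(\frac{M^2}{\ell\,\varepsilon^2}\Big).$$

For straight streets across a square grid, this is $M^{3/2}/\varepsilon^2$. Without privacy, $O(\sqrt M\log M)$ such users suffice.

### B. Users with Fans of Links

As in [1], let each user measure $J$ links. Suppose that $F=\mathbb E_U[A_U^TA_U]/J$ is nonsingular. The mean squared prediction error per link is $\operatorname{tr}(F\Omega)$, in units of the noise variance. Define the coherence $\chi=\max_u\|A_uF^{-1/2}\|^2/M$, which is at least one.

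**Corollary 3 (Fans).** Suppose that $\alpha^2F^{-1}\preceq(M/8)I$, and put

$$N_0=\frac{M^2}{J\varepsilon^2}\Big(1+\frac1{\alpha^2}\Big).$$

Reaching $\operatorname{tr}(F\Omega)\le\alpha^2$ requires $cN_0$ users, and $\tilde O(\chi^2N_0)$ users suffice.

*Proof.* See Appendix E. ∎

In this protocol, the privatized gradient has second moment proportional to $F$. In a tomographic model, its noise is therefore correlated between cells that share links. The scheme of [1] instead varies the variances of independent noise components.

## VI. Conclusion

This paper characterized how much a location-private crowd can reveal about a linear Gaussian radio environment, for every measurement geometry and SNR. The converse covers arbitrary interaction, and one aligned bit per user attains it up to a squared logarithmic factor in the number of users.

The matching results assume pure differential privacy with $\varepsilon\le1$ and a known population distribution. For a general geometry, optimality is in information and error volume. For a prescribed error matrix, a gap of $1+b^2$ remains outside the diagonal case. For the nonlinear obstacle model, only the converse is proved.

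## Appendix A: Proof of Theorem 1

Fix the public randomness. It is independent of $h$ and of the bystanders, so the general case follows by averaging and applying Jensen's inequality to the square root.

**Consequences of privacy.** Given the records, a transcript prefix has probability $\prod_iq_i(z_i)$, where $q_i$ is the product of the kernels that user $i$ has used. Prefixes are functions of the transcript and hence private. Therefore $q_i(z)\le e^\varepsilon q_i(z')$ for every prefix that can occur.

Let $i_t$ be the speaker at step $t$, and let $k_{t,z}$ be its message law when its record is $z$. This law is a ratio of two consecutive values of $q_{i_t}$, so $k_{t,z}\le e^{2\varepsilon}k_{t,z'}$.

Fix all records and one further record $z$. By the chain rule,

$$\mathbb E\sum_{t:\,i_t=i}D(k_{t,z_i}\|k_{t,z})$$

is the relative entropy between the transcript laws before and after $z_i$ is replaced by $z$. Two laws within a factor $e^\varepsilon$ of each other have relative entropy at most $\varepsilon^2/2$ [15]. Summing over $i$ gives

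$$\mathbb E\sum_tD(k_{t,z_{i_t}}\|k_{t,z})\le N\varepsilon^2/2. \tag{10}$$

Let $\bar k_t$ be the law of the message $Y_t$ given the past transcript. It is the conditional mean of $k_{t,Z_{i_t}}$, so it minimizes the conditional mean of $D(k_{t,Z_{i_t}}\|\cdot)$. Data processing and (10) yield

$$I(h;Y)\le\mathbb E\sum_tD(k_{t,Z_{i_t}}\|\bar k_t)\le N\varepsilon^2/2. \tag{11}$$

**One message.** Condition on the past transcript. Rescale the speaker's factor $q=q_{i_t}$ so that $1\le q\le e^\varepsilon$. Let $\mathsf P_h$ be the law of a fresh record given $h$. Define

$$\phi_y(z)=\frac{k_{t,z}(y)}{\bar k_t(y)}-1,\qquad F_y(h)=\frac{\Pr(Y_t=y\mid h)}{\bar k_t(y)}-1=\frac{\int\phi_yq\,d\mathsf P_h}{\int q\,d\mathsf P_h}.$$

The last equality holds because the speaker's record has conditional law proportional to $q\,d\mathsf P_h$. Since $X^u$ is independent of the transcript given $h$,

$$F_y^u:=\mathbb E[F_y(h)\mid X^u]=\frac{\Pr(Y_t=y\mid X^u)}{\bar k_t(y)}-1.$$

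Write $Z^u=(u,X^u)$. Using $q\ge1$,

$$\mathbb E[F_y(h)^2]\le\mathbb E\Big[F_y(h)\int\phi_yq\,d\mathsf P_h\Big]=\sum_u\nu_u\,\mathbb E\big[F_y^u\,\phi_y(Z^u)\,q(Z^u)\big].$$

Multiply by $\bar k_t(y)$ and sum over $y$. The left side becomes an average $\chi^2$ divergence, which dominates the mutual information between $h$ and $Y_t$. Cauchy–Schwarz gives

$$I(h;Y_t\mid Y^{t-1}=y^{t-1})\le e^\varepsilon\sum_u\nu_u\sqrt{\mathsf b_{t,u}\,\mathsf c_{t,u}}, \tag{12}$$

where

$$\mathsf b_{t,u}=\sum_y\bar k_t(y)\,\mathbb E[(F_y^u)^2],\qquad \mathsf c_{t,u}=\sum_y\bar k_t(y)\,\mathbb E[\phi_y(Z^u)^2].$$

**Summation.** Taylor's theorem gives $x\log(x/x')-x+x'\ge(x-x')^2/(2\max(x,x'))$. Hence any two laws $p,p'\le e^{2\varepsilon}\bar k_t$ satisfy

$$\sum_y\frac{(p(y)-p'(y))^2}{\bar k_t(y)}\le2e^{2\varepsilon}D(p\|p'). \tag{13}$$

All mixtures of the laws $k_{t,z}$ meet this condition. The chain rule then gives

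$$\mathbb E\sum_t\mathsf b_{t,u}\le2e^{2\varepsilon}I(X^u;Y).$$

For $\mathsf c_{t,u}$, insert $k_{t,Z_{i_t}}$ between $k_{t,Z^u}$ and $\bar k_t$. Using $(x+x')^2\le2x^2+2x'^2$ and (13),

$$\mathbb E\sum_t\mathsf c_{t,u}\le4e^{2\varepsilon}\,\mathbb E\sum_t\Big[D(k_{t,Z_{i_t}}\|k_{t,Z^u})+D(k_{t,Z_{i_t}}\|\bar k_t)\Big]\le4e^{2\varepsilon}N\varepsilon^2.$$

The last step uses (10) and (11). Inequality (10) applies with $z=Z^u$ because $Z^u$ is independent of the transcript given the users' records.

Finally, average (12) over the past, sum over $t$, and apply Cauchy–Schwarz for each $u$:

$$I(h;Y)\le e^\varepsilon\sum_u\nu_u\sqrt{2e^{2\varepsilon}I(X^u;Y)\cdot4e^{2\varepsilon}N\varepsilon^2}.$$

This is (3). ∎

## Appendix B: Proof of Lemma 1

After centering and whitening, $h$ is standard Gaussian and $X^u=Bh+\xi$, with $B=A_u\Sigma^{1/2}$. Let $h_s=\sqrt s\,h+w$ and $\xi_s=\sqrt s\,\xi+w'$, with fresh standard Gaussian vectors $w,w'$. Put

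$$\Delta_s=\mathbb E[h\mid h_s,Y]-\mathbb E[h\mid h_s].$$

The I-MMSE identity [16] states that $\frac d{ds}I(h;h_s)=\frac12\mathbb E\|h-\mathbb E[h\mid h_s]\|^2$ for any input with finite second moment. Apply it with and without conditioning on $Y$. Since $I(h_s;Y)=I(h;h_s)-I(h;h_s\mid Y)$, we obtain $I(h_s;Y)=\frac12\int_0^s\mathbb E\|\Delta_r\|^2dr$.

By data processing and lower semicontinuity, $I(h_s;Y)\to I(h;Y)$ as $s\to\infty$. Hence

$$K=\tfrac12\int_0^\infty\mathbb E[\Delta_s\Delta_s^T]\,ds$$

has trace $I(h;Y)$.

Let $R=I+BB^T$, $\tilde X=R^{-1/2}X^u$ and $\tilde X_s=R^{-1/2}(Bh_s+\xi_s)$. Then $\tilde X$ is standard Gaussian, and $\tilde X_s$ equals $\sqrt s\,\tilde X$ plus independent standard Gaussian noise. Moreover,

$$\mathbb E[\tilde X\mid h_s,\xi_s,Y]=R^{-1/2}B\Delta_s+\frac{\sqrt s}{1+s}\tilde X_s,$$

and the last term is $\mathbb E[\tilde X\mid\tilde X_s]$. The analogue of $\Delta_s$ for $\tilde X$ is therefore $\mathbb E[R^{-1/2}B\Delta_s\mid\tilde X_s,Y]$. The same integral formula and Jensen's inequality give

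$$I(X^u;Y)\le\tfrac12\int_0^\infty\mathbb E\|R^{-1/2}B\Delta_s\|^2ds=\operatorname{tr}(P_u(\Sigma)K).\qquad\blacksquare$$

## Appendix C: Proof of Lemma 2

Let $e_t=h-\hat h_t$, and let $\mathcal F_t$ be generated by $h$ and the steps before $t$. Define

$$\zeta_t=\tilde v_t-\mathbb E[\tilde v_t\mid\mathcal F_t],\qquad f_t=\mathbb E[v_t-\bar v_t\mid\mathcal F_t].$$

For a unit vector $z$, we have $\mathbb E[g_t\operatorname{sign}\langle g_t,z\rangle]=\sqrt{2/\pi}\,z$. Thus $\tilde v_t$ is unbiased for $\bar v_t$, and $\tilde v_t=H_te_t-f_t+\zeta_t$. The update becomes

$$\Sigma_{t+1}^{-1}e_{t+1}=\Sigma_t^{-1}e_t+\eta H_t^T(f_t-\zeta_t).$$

Consequently $e_t=s_t+r_t$, where

$$s_t=\Sigma_t\Big(h-\eta\sum_{j<t}H_j^T\zeta_j\Big),\qquad r_t=\eta\Sigma_t\sum_{j<t}H_j^Tf_j.$$

**The main term.** Symmetrization and convexity give

$$\mathbb E[e^{\langle z,\zeta_t\rangle}\mid\mathcal F_t]\le\mathbb E[\cosh(2\langle z,\tilde v_t\rangle)\mid\mathcal F_t]=e^{2\beta^2\|z\|^2}=e^{\|z\|^2/(2\eta)},$$

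because $|\langle z,\tilde v_t\rangle|=\beta|\langle z,g_t\rangle|$. Iterating and using $\Sigma_t^{-1}=I+\eta\sum_{j<t}H_j^TH_j$,

$$\mathbb Ee^{\langle z,s_t\rangle}\le e^{z^T\Sigma_tz/2}. \tag{14}$$

In particular, $\mathbb E[s_ts_t^T]\preceq\Sigma_t$.

**The clipping term.** Let $\rho_t=\|\Sigma_t^{-1/2}r_t\|$. The block row with blocks $\sqrt\eta\,\Sigma_t^{1/2}H_j^T$, $j<t$, has norm at most one. Since $\eta\le1$,

$$\rho_t^2\le\sum_{j<t}\|f_j\|^2. \tag{15}$$

Let $w_t=C_{t,U}(A_Us_t+\xi)$, using the location and noise of the new user. By (7), $\|v_t\|\le\|w_t\|+\rho_t$. Given $U$, (7) and (14) show that the coordinates of $w_t$ are sub-Gaussian with variance proxies that sum to at most one.

A variable $V$ with variance proxy $\sigma^2$ satisfies $\mathbb Ee^{V^2/(4\sigma^2)}\le\sqrt2$. Hölder's inequality therefore gives $\mathbb Ee^{\|w_t\|^2/4}\le\sqrt2$.

Put $\delta_t=\mathbb E[(\|w_t\|-\tau+1)_+\mid\mathcal F_t]$ and $\Lambda=\sum_{t<N}\delta_t^2$. Since $(x-x_0)_+^2\le4e^{(x^2-x_0^2)/4}$ for $x,x_0\ge0$,

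$$\mathbb E\Lambda\le6Ne^{-(\tau-1)^2/4}.$$

Whenever $\rho_t\le1$, we have $\|f_t\|\le\delta_t$. On the event $\Lambda\le1$, induction using (15) therefore gives $\rho_t^2\le\Lambda$ for all $t\le N$.

A crude bound handles the complementary event. By (7), $\|H_t\|\le a$, so $\|\Sigma_N^{-1}\|\le1+Na^2$. Also $\|\eta\Sigma_{t+1}H_t^T\|\le\sqrt\eta$, so $\|e_N\|\le\|h\|+\frac12\sum_t\|g_t\|$. Together with (14), these bounds give $\mathbb E\rho_N^4=O(e^{6L})$.

Let $\omega=1/(2NM)$. By Cauchy–Schwarz and Markov's inequality,

$$\mathbb E\rho_N^2\le\mathbb E\Lambda+\sqrt{\mathbb E\rho_N^4\cdot\mathbb E\Lambda}\le\omega^2$$

when $c_0$ is large enough. Hence $\mathbb E[r_Nr_N^T]\preceq\omega^2\Sigma_N$, and

$$\Omega\preceq(1+\omega)\Sigma_N+(1+\omega^{-1})\omega^2\Sigma_N=(1+\omega)^2\Sigma_N.\qquad\blacksquare$$

## Appendix D: Proof of Theorem 3

Let $V_t=\frac12\log\det\Sigma_t^{-1}$ and $G_t=H_t\Sigma_t^{1/2}$. By (8),

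$$\operatorname{tr}(G_tK_t^{1/2})=\mathbb E_U\sqrt{\operatorname{tr}(P_U(\Sigma_t)K_t)}=\sqrt{\Gamma(\Sigma_t)}.$$

Since $\|K_t^{1/2}\|_F=1$, this gives $\|G_t\|_F^2\ge\Gamma(\Sigma_t)$. Using $\eta\Gamma(\Sigma_t)\le1$,

$$V_{t+1}-V_t=\tfrac12\log\det(I+\eta G_t^TG_t)\ge\tfrac12\log\big(1+\eta\Gamma(\Sigma_t)\big)\ge\tfrac\eta4\Gamma(\Sigma_t).$$

For any $n>0$, taking $\Sigma=\Sigma_t$ in (5) gives $\Gamma(\Sigma_t)\ge(\mathcal C(n)-V_t)/n$. Each step thus closes a fixed fraction of the remaining gap, as in greedy submodular maximization [17]. Therefore

$$\mathcal C(n)-V_N\le e^{-\eta N/(4n)}\,\mathcal C(n).$$

Choose $n=\eta N/(8\log(2N))$, which is at least $c\varepsilon^2N/L^2$. Since $\mathcal C(n)\le n\Gamma(I)\le N$, the gap is at most $1/(4N)$.

Lemma 2 gives $\frac12\log\det\Omega^{-1}\ge V_N-1/(2N)$. As $\mathcal C$ is nondecreasing, (9) follows. The two-sided bound follows from (2) and Theorem 2. ∎

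## Appendix E: Proofs of Theorem 4 and Corollary 3

**Part (a).** Let $k=\dim W$, and let the columns of $V$ be an orthonormal basis of $W$. Since $T^{-1}\succeq8I$, we can write

$$T^{-1/2}h=\sqrt8\,V\theta+\theta',$$

where $\theta\sim\mathcal N(0,I_k)$ and $\theta'$ is an independent Gaussian vector. Given $\theta'$, we have model (1) for $\theta$, up to a known shift, with matrices $\tilde A_u=\sqrt8B_uV$. The hypothesis yields an estimate of $\theta$ from $(Y,\theta')$ with mean squared error at most $k/8$.

For the rest of this part, $P_u$ and $\Gamma$ refer to this $k$-dimensional model. Let $\tilde d_u=\operatorname{tr}P_u(I)\le8d_u(W)$ and $\rho=\mathbb E_U\sqrt{\tilde d_U}$. If $\rho=0$, the data carry no information on $\theta$ and the hypothesis cannot hold. Otherwise put $\lambda=2\rho/k$. Terms with $\tilde d_u=0$ are read as zero.

We rescale in the spirit of Forster's transform [18]. Choose $0\prec\Sigma\preceq I$ to maximize

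$$\lambda\log\det\Sigma-\mathbb E_U\big[\tilde d_U^{-1/2}\log\det(I+\tilde A_U\Sigma\tilde A_U^T)\big].$$

A maximizer exists because the objective tends to $-\infty$ as $\det\Sigma\to0$. Let $G=\mathbb E_U[\tilde d_U^{-1/2}P_U(\Sigma)]$. For a unit vector $z$, the derivative of the objective along $\Sigma^{1/2}(I+szz^T)\Sigma^{1/2}$ at $s=0$ is $\lambda-z^TGz$.

Small negative $s$ is always feasible, so $G\preceq\lambda I$. By Cauchy–Schwarz,

$$\Gamma(\Sigma)\le\rho\max_K\operatorname{tr}(GK)\le\rho\lambda=2\rho^2/k.$$

If $z$ is an eigenvector of $\Sigma$ with eigenvalue below one, small positive $s$ is also feasible, so $z^TGz=\lambda$. Since $\operatorname{tr}P_u(\Sigma)\le\tilde d_u$, we have $\operatorname{tr}G\le\rho$. Hence at most $\rho/\lambda=k/2$ eigenvalues of $\Sigma$ are below one.

Now condition also on the side information $\Xi$ from the proof of Theorem 2. On the unit eigenspace of $\Sigma$, of dimension $k'\ge k/2$, the vector $\theta$ remains standard Gaussian. It is estimated there with average squared error at most $1/4$ per coordinate, which requires at least $k'\log2$ nats. By (6),

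$$\tfrac k2\log2\le2n_\varepsilon\rho^2/k.$$

Therefore $n_\varepsilon\ge(\log2)\,\Phi(W)^2/32$, which proves (a).

**A schedule from fixed matrices.** Suppose that the matrices $C_u$ are admissible at $T$ and that $G=\mathbb E_U[C_UB_U]$ has least singular value at least $\lambda>0$. By (7), $\lambda\le1$. We claim that $\tilde O(1/(\lambda\varepsilon)^2)$ users give $\Omega\preceq T$.

Let $m_t=\|T^{-1/2}\Sigma_tT^{-1/2}\|$. The matrices $C_{t,u}=C_u/\sqrt{\max(1,m_t)}$ are admissible at $\Sigma_t$. While $m_t\ge1/4$, the update gives

$$\frac1{m_{t+1}}\ge\frac1{m_t}+\frac{\eta\lambda^2}{\max(1,m_t)}\ge\frac{1+\eta\lambda^2/4}{m_t}.$$

After $O\big(\log(4\|T^{-1}\|)/(\eta\lambda^2)\big)$ steps, $\Sigma_t\preceq T/4$. Lemma 2 proves the claim.

**Parts (b) and (c).** Write $P_u=P_u(T)$ for the original model. The families admissible at $T$ form a compact convex set. Let $Q$ range over positive semidefinite matrices of trace one. The minimax theorem and Cauchy–Schwarz give

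$$\max_{(C_u)}\min_{\|z\|=1}z^TGz=\min_Q\max_{(C_u)}\operatorname{tr}(QG)=\min_Q\mathbb E_U\sqrt{\operatorname{tr}(P_UQ^2)}. \tag{16}$$

For the maximizing family, the least singular value of $G$ is at least this common value.

Let $q_1\ge\dots\ge q_M$ be the eigenvalues of $Q$. Since they sum to one, some $k$ satisfies $kq_k\ge1/\log(eM)$. Let $W$ be spanned by the first $k$ eigenvectors. Then $Q^2\succeq q_k^2\Pi_W$, and

$$\operatorname{tr}(P_u\Pi_W)\ge\frac{\|B_u\Pi_W\|_F^2}{1+b^2}\ge\frac{d_u(W)}{1+b^2}.$$

So (16) is at least $1/\big(\sqrt{1+b^2}\,\Phi_*\log(eM)\big)$, and the claim above proves (b).

In case (c), each $P_u$ is diagonal. Since $(Q^2)_{mm}\ge Q_{mm}^2$, replacing $Q$ by its diagonal part cannot increase the last objective in (16). We may then take $W$ to be a coordinate subspace, for which $\operatorname{tr}(P_u\Pi_W)=d_u(W)$. This proves (c). ∎

**Corollary 3.** Take $T=\alpha^2F^{-1}/M$. Then $\mathbb E_U[B_U^TB_U]=(J\alpha^2/M)I$ and $b^2=\chi\alpha^2$. Each $B_u$ has $J$ rows, so concavity gives

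$$\mathbb E_U\,d_U(\mathbb R^M)\le\frac{J\alpha^2}{1+\alpha^2}.$$

Part (a) with $W=\mathbb R^M$ yields the lower bound.

For the upper bound, $C_u=B_u^T/\sqrt{Jb^2(1+b^2)}$ is admissible at $T$. It gives $G=\lambda I$ with

$$\lambda^2=\frac{J\alpha^2}{M^2\chi(1+\chi\alpha^2)}\ge\frac{J}{\chi^2M^2(1+\alpha^{-2})}.$$

The schedule above then gives $\Omega\preceq T$, and hence $\operatorname{tr}(F\Omega)\le\alpha^2$. ∎
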